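\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathsf T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\bb}{\mathfrak b}
\newcommand{\oW}{\overline W}
\newcommand{\tW}{\widetilde W}
\newcommand{\eps}{\varepsilon}

\title{How Large a Preconditioner Can Averaged SGD Learn?\\
A Sharp Dimension Threshold for the Polyak--Ruppert CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
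Adaptive gradient methods learn a preconditioner from the same observations to which they apply it. We determine when this invalidates the Polyak--Ruppert central limit theorem (CLT) for a linear contrast as the dimension $d$ grows. The preconditioner is a smooth function of a running average of block-diagonal matrices with blocks of size at most $s$, and the inputs may depend on the iterates. The step size is of order $t^{-\alpha}$ and the gain of order $t^{-\beta}$, where $1/2<\alpha<\beta\le1$. We assume a smooth, uniformly strongly convex risk, bounded directional moments of all orders, and $d=O(n^\delta)$ with $\delta<\alpha$. The run starts once the step size is small compared with $1/d$, and its tail is averaged.

Learning the preconditioner shifts the average by an explicit vector of norm $O(n^{-\beta}\sqrt{sd})$. The sandwich CLT therefore holds if $sd=o(n^{2\beta-1})$. Its center is the minimizer for quadratic risks and includes the usual step-size bias otherwise. The condition is necessary in linear regression examples, for every block size dividing $d$. With gain $1/t$, it asks that the number of learned entries be $o(n)$. Diagonal SA-RMSProp then keeps the CLT throughout our range, whereas full-matrix SA-AdaGrad loses it at $d\asymp\sqrt n$ in a correctly specified model. For RMSProp with a general gain, the CLT holds throughout the range exactly when $\beta\ge(1+\alpha)/2$. Finally, for quadratic risks, delaying the preconditioner by $n^\alpha\log^2n$ steps removes the condition on $sd$.
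\end{abstract}

\noindent\emph{MSC2020:} Primary 62L20, 62F12; secondary 60F05.\\
\emph{Keywords:} Polyak--Ruppert averaging, adaptive preconditioning, growing dimension, stabilization threshold, noncommutative Grothendieck inequality.

\section{Introduction}\label{sec:intro}

Confidence intervals built from stochastic gradient descent (SGD) rest on the theorem of Polyak and Juditsky \cite{PJ} and Ruppert \cite{Ruppert}. It states that the averaged iterate is asymptotically normal with the sandwich covariance. Many implementations also rescale each gradient by a matrix estimated along the way. This matrix can have far more entries than the parameter, and its estimation error is correlated with the error of the iterate. An analysis in fixed dimension does not show when these correlations add up to something that matters for inference.

Let $f(x,\zeta)$ be a loss with $x\in\R^d$, let $g=\nabla_xf$, and let $x^*$ minimize $F(x)=\E f(x,\zeta)$. For independent copies $\zeta_t$ of $\zeta$, write
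\[
\eps_t=g(x^*,\zeta_t),\qquad H=\nabla^2F(x^*),\qquad S=\E\,\eps_t\eps_t^\top .
\]
We study the coupled recursion
\begin{equation}\label{eq:rec}
\begin{aligned}
x_{t+1}&=x_t-\eta_tP_t\,g(x_t,\zeta_t),& P_t&=\varphi(Q_{t-1}),\\
Q_t&=(1-\rho_t)Q_{t-1}+\rho_tW(x_t,\zeta_t),
\end{aligned}
\end{equation}
with $\eta_t=\eta_0t^{-\alpha}$ and $\rho_t=\rho_0t^{-\beta}$. The input $W$ is block diagonal with blocks of size at most $s$, so the accumulator $Q_t$ has at most $sd$ nonzero entries. With $\beta=1$, this form includes the three stochastic approximation (SA) constructions of An and Huo \cite{AH}: SA-AdaGrad and SA-ONS have $s=d$, and SA-RMSProp has $s=1$.

For fixed $d$, An and Huo prove that the CLT survives when $(P_tH)^{-1}$ is bounded and has increments $O(t^{-\beta})$ with $\beta>(1+\alpha)/2$. All three constructions pass this test. Their tightness example consists of prescribed sequences that no algorithm is required to generate. They leave open the threshold of an actual adaptive recursion, as well as the dependence on dimension. We address the two issues through one question:
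\begin{quote}
\emph{How many entries of a preconditioner can be learned from the stream, at a given gain, before the averaged iterate loses its CLT?}
\end{quote}
All the results below use the assumptions of Section~\ref{sec:setup}. These require a smooth and uniformly strongly convex risk, bounded directional moments, $1/2<\alpha<\beta\le1$, and $d=O(n^\delta)$ with $\delta<\alpha$. The run starts at a time when $\eta_td$ is small. The results concern linear contrasts of the average over a fixed final fraction of the run.

\paragraph{Contribution I: the bias caused by learning the preconditioner.}
Theorem~\ref{thm:main} splits the error of the tail average, in each direction, as
\[
\overline x_n-x^*\ \approx\
\underbrace{\Xi_n}_{\text{sandwich term}}
+\underbrace{\tau_n}_{\text{step-size bias}}
+\underbrace{\overline\rho_n\,b}_{\text{learning bias}} .
\]
The first two terms are also present in a reference run whose preconditioners are fixed before averaging begins. The second is negligible when $F$ is quadratic. In the third, $\overline\rho_n$ is the average gain and $b$ is an explicit vector with $\|b\|=O(\sqrt{sd})$. The approximation error is smaller than $n^{-1/2}+\rho_n\sqrt{sd}$ by a power of $n$.

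\paragraph{Contribution II: a sharp threshold.}
The CLT centered at $x^*+\tau_n$ holds if
\begin{equation}\label{eq:thr}
n\rho_n^2\,sd\longrightarrow0 .
\end{equation}
When $sd\asymp n^\nu$, this is the condition $\beta>(1+\nu)/2$. For each block size dividing $d$, and for both gradient and Hessian inputs, we give a linear regression in which \eqref{eq:thr} is also necessary. The examples run the recursion \eqref{eq:rec} itself.

\paragraph{Contribution III: a separation among the SA constructions.}
With gain $\rho_0/t$, SA-RMSProp keeps the CLT for every $\delta<\alpha$. The two full-matrix constructions keep it for $d=o(\sqrt n)$ and can lose it at $d\asymp\sqrt n$. For SA-AdaGrad this happens in a correctly specified regression with an intercept, Gaussian covariates and skewed errors. Plain averaged SGD is valid in that model for every $\delta<\alpha$. For diagonal RMSProp with gain $\rho_0t^{-\beta}$, the CLT holds for every $\delta<\alpha$ and every admissible model exactly when $\beta\ge(1+\alpha)/2$. Thus an actual algorithm exhibits the exponent of \cite{AH} once the dimension may grow.

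\paragraph{Contribution IV: a delay removes the threshold.}
For quadratic risks, it is enough to compute $P_t$ from an accumulator that is $n^\alpha\log^2n$ steps old. The CLT then holds for every block size and every $\delta<\alpha$ (Theorem~\ref{thm:delay}).

\paragraph{Roadmap of the core results.}
The main work is Theorem~\ref{thm:main}. The iterate has error of order $\sqrt{\eta_nd}$, and the accumulator fluctuates on the scale $\sqrt{s\rho_n}$. The product of these two quantities exceeds the scale of the learning bias by the factor $\sqrt{\eta_n/\rho_n}$, so norm bounds alone do not locate the threshold. We compare \eqref{eq:rec} with a mean-field recursion and apply two successive correctors. This isolates the covariation between iterate and accumulator. The noncommutative little Grothendieck inequality then controls that term with the correct factor $\sqrt s$. Corollary~\ref{cor:thr} gives the threshold, and Corollary~\ref{cor:sharp} gives its sharpness.

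\subsection{Related Work}

\emph{Averaging with a preconditioner.}
The closest work is \cite{AH}, from which we take the question and the constructions. Its sequel \cite{AHadam} adds momentum. Boyer and Godichon-Baggioni \cite{BG} treat averaged stochastic Newton methods, and Leluc and Portier \cite{LP} treat conditioned SGD. Dereich and Jentzen \cite{DJ} prove a CLT for averaged Adam about a zero of its mean field. An and Huo \cite{AHtd} find a displacement proportional to a constant gain in temporal-difference learning. These limit theorems keep the dimension fixed.

\emph{Growing dimension.}
Agrawalla, Balasubramanian and Ghosal \cite{ABG} obtain inference for linear functionals of unpreconditioned least-squares SGD when the sample size is nearly linear in $d$. Batch estimators can fail at $d\asymp\sqrt n$ \cite{Portnoy,Lin}. The jackknife extends their range to about $n^{2/3}$ \cite{Lin}, and higher-order corrections reach nearly linear dimension for regression projections \cite{CK}. Our results show that learning a full preconditioner brings the $\sqrt n$ barrier into an online method that did not have it. The bias from estimated weight matrices in moment estimation \cite{AS,NS} is a batch analogue of this effect.

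\emph{Techniques.}
Correctors and Poisson equations are standard in SA \cite{BMP,KY}, and the step-size bias of SGD is analyzed in \cite{DDB}. Our comparison run follows the coupling idea used in propagation of chaos \cite{Sznitman}. Lagged accumulators appear in AdaShift \cite{AdaShift} and ADOPT \cite{ADOPT}, where they separate the preconditioner from the current gradient. The lag used here is longer because it has to separate the preconditioner from the current iterate.

\medskip
Section~\ref{sec:setup} states the assumptions, and Section~\ref{sec:main} gives the expansion and the threshold. Section~\ref{sec:constr} treats the SA constructions, and Section~\ref{sec:delay} treats delays. Section~\ref{sec:disc} discusses limitations. The proofs are in the supplement.

\section{Setup and Assumptions}\label{sec:setup}

The dimension, the block partition, the loss, the input and the law of $\zeta$ may depend on $n$. The constants in the assumptions do not, and we take $K\ge1$. Vectors carry the Euclidean norm. Matrices, derivatives and linear maps carry the induced operator norms. We write $\|X\|_q=(\E\|X\|^q)^{1/q}$ and $\F_t=\sigma(\zeta_j:j\le t)$.

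A \emph{block matrix} is a symmetric $d\times d$ matrix that is block diagonal for a fixed partition into sets of size at most $s\le d$. The input $W(x,\zeta)$ is a positive semidefinite block matrix, and $\oW(x)=\E W(x,\zeta)$.

\subsection{Assumptions}

\begin{assumption}[Curvature]\label{a:F}
$F$ is $C^6$ and $\nabla F(x)=\E g(x,\zeta)$. For all $x$, we have $K^{-1}I\preceq\nabla^2F(x)\preceq KI$ and $\|D^jF(x)\|\le K$ for $3\le j\le6$.
\end{assumption}

We put $L_R=\sup_x\|D^3F(x)\|$, which vanishes for quadratic risks.

\begin{assumption}[Directional Moments]\label{a:mom}
$g(\cdot,\zeta)$ and $W(\cdot,\zeta)$ are $C^5$, and $\oW(x)\succeq K^{-1}I$ for all $x$. For all $q,R<\infty$ there is a constant $K_{q,R}$ with the following property. If $\|x-x^*\|\le R$ and $u,u'$ are unit vectors, then $u^\top g(x,\zeta)$, $u^\top W(x,\zeta)u'$, and their $x$-derivatives of order at most five along unit vectors have $L^q$ norm at most $K_{q,R}$.
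\end{assumption}

Only scalar projections are bounded. The norm of $g$ may be of order $\sqrt d$, and that of $W$ of order $s$. The coordinates need not be independent.

\begin{assumption}[Preconditioning Map]\label{a:phi}
$\varphi$ is a $C^2$ map from positive definite block matrices to symmetric positive definite matrices. For each $k\ge1$, the norms of $\varphi(Q)$, $\varphi(Q)^{-1}$, $D\varphi(Q)$ and $D^2\varphi(Q)$ are bounded on $\{k^{-1}I\preceq Q\preceq kI\}$ by a constant depending only on $k$.
\end{assumption}

\begin{assumption}[Schedules and Initialization]\label{a:sched}
We have $\eta_0,\rho_0>0$, $1/2<\alpha<\beta\le1$, and $d\le Kn^\delta$ with $0\le\delta<\alpha$. Recursion \eqref{eq:rec} starts at $t_0=\lceil n^\kappa\rceil$, where $\delta/\alpha<\kappa<1$. The initial point and block matrix are deterministic, with $\|x_{t_0}-x^*\|\le K$ and $K^{-1}I\preceq Q_{t_0-1}\preceq KI$.
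\end{assumption}

The choice of $t_0$ makes $\eta_td$ small during the whole run. A restriction of this kind is already needed for the stability of plain least-squares SGD. It is also the reason for the condition $\delta<\alpha$.

\subsection{The Tail Average}

Fix $\lambda\in(0,1)$ and put $m=\lfloor\lambda n\rfloor$, $m_0=\lfloor m/2\rfloor$ and $N=n-m$. Define
\[
\overline x_n=\frac1N\sum_{t=m+1}^nx_t,\qquad
\overline\rho_n=\frac1N\sum_{t=m+1}^n\rho_t,\qquad
\Xi_n=-\frac1NH^{-1}\sum_{t=m+1}^n\eps_t .
\]
We discard the early iterates because, even without preconditioning, the initial error can contribute order $1/(n\eta_{t_0})\gg d/n$ to the full average. Throughout, $v=v_n$ is a deterministic unit vector and $\sigma_n^2=v^\top H^{-1}SH^{-1}v$.

\section{Bias-Isolating Decomposition}\label{sec:main}

We first describe the comparison run. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. Put
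\begin{gather*}
x^\circ=x^*+\chi\bigl(\|x-x^*\|^2/(4K^4)\bigr)(x-x^*),\\
g^\circ(x,\zeta)=\nabla F(x)+g(x^\circ,\zeta)-\nabla F(x^\circ),\qquad
W^\circ(x,\zeta)=W(x^\circ,\zeta).
\end{gather*}
These functions agree with $g$ and $W$ within distance $2K^2$ of $x^*$. With probability tending to one, none of our runs leaves that ball. The \emph{reference run} starts from $y_{m_0}=x_{m_0}$ and $\bar Q_{m_0-1}=Q_{m_0-1}$, and follows
\begin{equation}\label{eq:ref}
\begin{aligned}
y_{t+1}&=y_t-\eta_t\bar P_t\,g^\circ(y_t,\zeta_t),\qquad\bar P_t=\varphi(\bar Q_{t-1}),\\
\bar Q_t&=(1-\rho_t)\bar Q_{t-1}+\rho_t\,\E[W^\circ(y_t,\zeta_t)\mid\F_{m_0-1}].
\end{aligned}
\end{equation}
Its preconditioners are all determined before time $m_0$, so they are independent of the observations to which they are applied. Let $\overline y_n$ be its average over $m<t\le n$. Its step-size bias is
\[
\tau_n=\E[\overline y_n\mid\F_{m_0-1}]-x^* .
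\]

Next put $W_*=\oW(x^*)$, $P=\varphi(W_*)$, $\cD=D\varphi(W_*)$ and $\cL=D\oW(x^*)$. Let $Z\sim\mathcal N(0,\Sigma)$, where $PH\Sigma+\Sigma HP=PSP$. The \emph{learning bias coefficient} is
\begin{equation}\label{eq:b}
b=(PH)^{-1}\Bigl\{\E\bigl[\cD[W(x^*,\zeta_1)]\,\eps_1\bigr]-\E\bigl[\cD[\cL Z]\,P^{-1}Z\bigr]\Bigr\}.
\end{equation}
The first expectation arises because one observation moves both the accumulator and the iterate. The second arises because the input is evaluated at the fluctuating iterate.

\begin{theorem}[Expansion in Growing Dimension]\label{thm:main}
Under Assumptions~\ref{a:F}--\ref{a:sched} there are constants $c,C>0$ such that
\begin{align}
v^\top(\overline y_n-x^*)&=v^\top(\Xi_n+\tau_n)+O_P(n^{-1/2-c}),\label{eq:mainy}\\
v^\top(\overline x_n-x^*)&=v^\top(\Xi_n+\tau_n+\overline\rho_nb)
+O_P\bigl(n^{-c}(n^{-1/2}+\rho_n\sqrt{sd})\bigr).\label{eq:mainx}
\end{align}
Moreover, $\|b\|\le C\sqrt{sd}$ and $\|\tau_n\|=O_P(L_R\eta_nd+n^{-1})$.
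\end{theorem}

\begin{proof}See Section~\ref{s:main}.\end{proof}

\subsection{Dimension Threshold}

\begin{corollary}[Threshold]\label{cor:thr}
Let Assumptions~\ref{a:F}--\ref{a:sched} hold with $\liminf\sigma_n>0$, and put
\[
Z_n=\sqrt N\,v^\top(\overline x_n-x^*-\tau_n)/\sigma_n .
\]
\begin{enumerate}
\item[(i)] If $n\rho_n^2sd\to0$, then $Z_n\xrightarrow{d}\mathcal N(0,1)$.
\item[(ii)] If $n\rho_n^2sd$ is bounded and $\sqrt N\,\overline\rho_nv^\top b/\sigma_n\to\mu$, then $Z_n\xrightarrow{d}\mathcal N(\mu,1)$.
\item[(iii)] Suppose $\liminf|v^\top b|/\sqrt{sd}>0$. Then $Z_n\xrightarrow{d}\mathcal N(0,1)$ only if $n\rho_n^2sd\to0$. If $n\rho_n^2sd\to\infty$, then $|Z_n|\to\infty$ in probability.
\end{enumerate}
The term $\tau_n$ may be omitted from $Z_n$ if $F$ is quadratic or if $d=o(n^{\alpha-1/2})$.
\end{corollary}

\begin{proof}See Section~\ref{s:cor}.\end{proof}

For a quadratic risk, the last case of (iii) means that the Wald interval has coverage tending to zero, even when it uses the true variance.

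\section{SA Preconditioner Constructions and Sharpness}\label{sec:constr}

Let $\cB$ set the entries outside the diagonal blocks to zero. Take $\varphi(Q)=Q^{-\gamma}$ with fixed $\gamma>0$, and one of the inputs
\begin{align*}
W&=\cB(gg^\top)+\epsilon I&&\text{(gradient input, $\epsilon>0$)},\\
W&=\cB(\nabla^2f)+\epsilon I&&\text{(Hessian input, $f$ convex, $\epsilon\ge0$)},
\end{align*}
with $\epsilon$ fixed. SA-AdaGrad and SA-RMSProp use the gradient input and $\gamma=1/2$. SA-ONS uses the Hessian input and $\gamma=1$.

\begin{proposition}[Primitive Conditions]\label{prop:prim}
Let Assumption~\ref{a:F} hold and let $f(\cdot,\zeta)$ be $C^7$. Suppose that its derivatives of orders one to seven along unit vectors are bounded in every $L^q$, uniformly in $n$ and on each ball about $x^*$. Then both constructions satisfy Assumptions~\ref{a:mom} and~\ref{a:phi}, for every block partition.
\end{proposition}

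\begin{proof}See Section~\ref{s:cor}.\end{proof}

Suppose that the unit projections of a covariate vector have uniformly bounded moments of each order. The proposition then covers logistic regression with a fixed ridge penalty. It also covers least squares with a well-conditioned design and residuals having bounded moments. Neither model has to be correctly specified.

\begin{remark}[The Newton case]
For full-matrix SA-ONS with $\epsilon=0$, we have $P=H^{-1}$ and $\Sigma=\frac12H^{-1}SH^{-1}$. Formula \eqref{eq:b} becomes
\[
b=H^{-1}\Bigl\{\tfrac12D^3F(x^*)[H^{-1}SH^{-1}]-\E\bigl[\nabla^2f(x^*,\zeta_1)H^{-1}\eps_1\bigr]\Bigr\}.
\]
Thus $-b/n$ is the classical second-order bias of the empirical risk minimizer (see \cite{CS} for the likelihood case).
\end{remark}

\subsection{Linear Regression}

Let $Y=a^\top x^*+e$ and $f=\frac12(Y-a^\top x)^2$. Assume that $\E aa^\top=I$ and that the unit projections of $a$ have uniformly bounded moments of each order. The error $e$ is independent of $a$ and satisfies $\E[ae]=0$. Its law is fixed, with finite moments $\mu_k=\E e^k$ and $\mu_2>0$. The model is correctly specified when $\mu_1=0$.

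\begin{proposition}[Explicit Bias]\label{prop:lin}
Put $h=\E[\cB(aa^\top)a]$. In this model,
\[
b=\frac{\gamma(\mu_3-\mu_1\mu_2)}{\mu_2+\epsilon}\,h\quad\text{(gradient input)},\qquad
b=\frac{\gamma\mu_1}{1+\epsilon}\,h\quad\text{(Hessian input)}.
\]
Whenever $s$ divides $d$, there is a centered design of this kind with $\|h\|=\frac32\sqrt{sd}$.
\end{proposition}

\begin{corollary}[Sharpness]\label{cor:sharp}
Let Assumption~\ref{a:sched} hold.
\begin{enumerate}
\item[(i)] For either input, any $\gamma>0$, and any sequence of block sizes $s$ dividing $d$, there are linear regressions and contrasts for which $\sqrt N\,v^\top(\overline x_n-x^*)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $n\rho_n^2sd\to0$. For the gradient input they are correctly specified.
\item[(ii)] Let $a$ consist of an intercept and $d-1$ independent standard Gaussian coordinates. Let $\mu_1=0$, and let $v$ select the intercept. If $d/\sqrt n\to r\in[0,\infty)$, full-matrix SA-AdaGrad with $\beta=1$ satisfies
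\[
\frac{\sqrt N\,v^\top(\overline x_n-x^*)}{\sigma_n}\xrightarrow{d}
\mathcal N\left(\frac{\rho_0\log(1/\lambda)}{\sqrt{1-\lambda}}\cdot\frac{r\,\mu_3}{2(\mu_2+\epsilon)\sqrt{\mu_2}},\ 1\right).
\]
\item[(iii)] Consider diagonal RMSProp with gain $\rho_0t^{-\beta}$, where $\alpha<\beta\le1$. The convergence $Z_n\xrightarrow{d}\mathcal N(0,1)$ holds for every $\delta<\alpha$, every model satisfying the assumptions, and every contrast with $\liminf\sigma_n>0$, if and only if $\beta\ge(1+\alpha)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}Both results are proved in Section~\ref{s:cor}.\end{proof}

\section{Delayed Preconditioning}\label{sec:delay}

The iterate forgets an observation after about $1/\eta_n$ steps, while the accumulator retains it for about $1/\rho_n$ steps. A delay between these two scales changes the preconditioner very little and removes its correlation with the iterate. Put $\ell=\lceil n^\alpha\log^2n\rceil$.

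\begin{theorem}[CLT under Delay]\label{thm:delay}
Let Assumptions~\ref{a:F}--\ref{a:sched} hold and let $F$ be quadratic. In \eqref{eq:rec}, use $P_t=\varphi(Q_{k(t)})$ with deterministic indices $t_0-1\le k(t)\le t-1$. Suppose that $m_0\le k(t)\le t-\ell$ for $m-\ell<t\le n$. Then, for every block size $s\le d$,
\[
v^\top(\overline x_n-x^*)=v^\top\Xi_n+O_P(n^{-1/2-c})
\]
for some $c>0$. If $\liminf\sigma_n>0$, then $\sqrt N\,v^\top(\overline x_n-x^*)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

\begin{proof}See Section~\ref{s:delay}.\end{proof}

One admissible choice is $k(t)=\max\{t_0-1,\ell(\lfloor t/\ell\rfloor-1)\}$. It stores two snapshots of the accumulator and evaluates $\varphi$ once every $\ell$ steps. The preconditioner keeps adapting until the end of the run.

\section{Discussion}\label{sec:disc}

For the running-average preconditioners studied here, the worst-case validity of the CLT is decided by $n\rho_n^2sd$. Methods that have the same limit in fixed dimension can therefore differ at first order when $d$ grows. The threshold can be avoided by using smaller blocks, a faster-decaying gain or, for quadratic risks, a delay.

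\medskip\noindent\textbf{Limitations and open problems.}
\begin{enumerate}
\item \textbf{Models with small $b$.} The threshold is sharp over the class of models. When $|v^\top b|$ is much smaller than $\sqrt{sd}$, our results need not locate the point of failure. For example, $b=0$ for the Hessian input in a correctly specified linear regression.
\item \textbf{Nonquadratic risks.} The expansion isolates the learning bias for every $\delta<\alpha$. Once $d$ reaches $n^{\alpha-1/2}$, inference about $x^*$ may also require a correction for $\tau_n$, which we do not study. Theorem~\ref{thm:delay} is proved only for quadratic risks.
\item \textbf{Other regimes.} We do not treat $\beta\le\alpha$, momentum, heavy tails or diverging condition numbers.
\end{enumerate}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplement}\end{center}

\section{Deferred Proofs}

\subsection{Conventions and Tools}\label{s:tools}

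Take $x^*=0$ and $n$ large, and put
\[
\eta=\eta_n,\qquad\rho=\rho_n,\qquad\theta=\eta d,\qquad\bb=\rho\sqrt{sd}.
\]
Positive constants $c,C$ may change from line to line. They depend only on $\lambda$, $\chi$ and the constants in the assumptions. The numbers $\eta_{t_0}d$, $s\rho_{t_0}$, $\theta$, $s\rho$, $\rho/\eta$ and $\ell/n$ are all $O(n^{-c})$. For $m_0\le t\le n$ we have $\eta_t\asymp\eta$ and $\rho_t\asymp\rho$. We write $\omega=e^{-c\eta}$. Then $\sum_{j\ge0}\omega^j\le C/\eta$, and $\omega^\ell$ decays faster than every power of $n$. Let $\E_t=\E[\,\cdot\mid\F_{t-1}]$.

For deterministic $a>0$, the notation $X\prec a$ or $X=O_\prec(a)$ means that $\|X\|_q\le C_{q,\iota}n^\iota a$ for all $q<\infty$ and $\iota>0$, uniformly in the time indices. By H\"older's inequality, such bounds can be multiplied. An event is \emph{rare} if its probability is $O(n^{-k})$ for every $k$. If $X\prec n^C$, then the restriction of $X$ to a rare event is $\prec n^{-k}$ for every $k$.

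From now on, $g$ and $W$ denote the localized functions $g^\circ$ and $W^\circ$. Put $\xi=g-\nabla F$ and $\tW=W-\oW$. We say that a random vector $X$ has \emph{size} $a$ if $\|u^\top X\|_q\le C_qa$ for all unit $u$ and all $q$. This implies $\|X\|_q\le C_qa\sqrt d$. A random block matrix $X$ has size $a$ if the same bound holds for $u^\top Xu'$ with unit $u,u'$.

The derivatives of $x\mapsto x^\circ$ are bounded independently of $d$. Hence $\xi$, $W$ and their derivatives up to order five along unit vectors have size one, uniformly over $x\in\R^d$. Their increments between $x$ and $y$ have size $\|x-y\|$. These moment bounds also justify differentiation under expectations, by Fubini's theorem and uniform integrability.

We use three published inequalities. In the first two, $q\ge2$.
\begin{enumerate}
\item[(T1)] If $X,Y$ are random vectors in a Euclidean space and $\E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ \cite{RX}. In particular, an average of $n$ martingale differences that are $\prec a$ is $\prec a/\sqrt n$.
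\item[(T2)] Symmetric $d\times d$ martingale differences satisfy
\[
\Bigl\|\sum_jY_j\Bigr\|_q\le C_qd^{1/q}\Bigl\{\Bigl\|\sum_j\E_jY_j^2\Bigr\|_{q/2}^{1/2}+\Bigl(\sum_j\|Y_j\|_q^q\Bigr)^{1/q}\Bigr\}.
\]
This is the Burkholder inequality of \cite{JX}, after comparing Schatten and operator norms.
\item[(T3)] For a bounded linear map $\Lambda$ from a $C^*$-algebra to a Hilbert space, there are states $f_1,f_2$ such that $\|\Lambda X\|^2\le\|\Lambda\|^2\{f_1(X^*X)+f_2(XX^*)\}$ for all $X$ \cite{Pisier,Haagerup}.
\end{enumerate}

\begin{lemma}[Block Matrices]\label{l:block}
Let $X$ be a random block matrix of size $a$.
\begin{enumerate}
\item[(i)] $\|\E X^2\|\le Csa^2$ and $X\prec sa$.
\item[(ii)] $\|L(X)\|_q\le C_q\|L\|a$ for each linear functional $L$ on block matrices.
\item[(iii)] $\|\Lambda X\|_2\le C\|\Lambda\|a\sqrt s$ for each linear map $\Lambda$ from block matrices to $\R^d$.
\item[(iv)] Let $X_j$, $j\le n$, be block martingale differences of conditional size $a_jY_j$. Suppose that $Y_j\prec1$ is predictable and that the $a_j$ are deterministic, with $\sum a_j\le C$ and $a_j\le Ch$ for some $h\le C/s$. Then $\sum_jX_j\prec\sqrt{sh}$.
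\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_I$ be the restriction of a unit vector to block $I$, and let $e_i$ be the coordinate vectors. Then
\[
\E\|Xu\|^2=\sum_I\sum_{i\in I}\E(e_i^\top Xu_I)^2\le Csa^2 .
\]
The Frobenius norm of each block has $L^q$ norm at most $C_qsa$, and there are at most $d$ blocks. This proves (i).

For (ii), write $L(X)=\operatorname{tr}(AX)$, where $A$ has nuclear norm $\|L\|$. Apply Minkowski's inequality to the singular value expansion of $A$.

For (iii), extend $\Lambda$ to all real matrices by first symmetrizing and applying $\cB$. Both operations are contractions. The complexification has norm at most $\sqrt2\|\Lambda\|$. Taking expectations in (T3) gives $\E\|\Lambda X\|^2\le4\|\Lambda\|^2\|\E X^2\|$, and (i) applies.

For (iv), part (i) gives $\sum_j\E_jX_j^2\prec sh$ and $X_j\prec sh$. Use (T2) with large $q$.
\end{proof}

\subsection{Stability and Localization}\label{s:stab}

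Choose $K'\ge K$ with $\sup_x\|\oW(x)\|\le K'$. In addition to localizing $g$ and $W$, replace $\varphi(Q)$ by $I$ whenever the spectrum of $Q$ is not contained in $[1/(2K),2K']$. Every $P_t$ then has spectrum in a fixed compact subset of $(0,\infty)$. Put $w_{t,j}=\rho_j\prod_{i=j+1}^t(1-\rho_i)$.

\begin{lemma}[Stability]\label{l:stab}
Start the modified recursion at a time $t_1\ge t_0$ from a deterministic state. Assume that $\|x_{t_1}\|\le K$ and that $Q_{t_1-1}$ has spectrum in $[3/(4K),3K'/2]$. Allow $P_t=\varphi(Q_{k(t)})$ for any deterministic $t_1-1\le k(t)\le t-1$. Outside a rare event, the modified and original recursions agree up to time $n+1$. Moreover,
\begin{gather}
\|x_t\|_{2q}^2\le C_q\eta_td+C\|x_{t_1}\|^2\exp\Bigl(-c\sum_{i=t_1}^{t-1}\eta_i\Bigr),\label{eq:mom}\\
\|Q_t-W_*\|\le\|Q_{t_1-1}-W_*\|\prod_{i=t_1}^t(1-\rho_i)+C\sum_{j=t_1}^tw_{t,j}\|x_j\|+O_\prec(n^{-c}).\label{eq:Qcrude}
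\end{gather}
Bound \eqref{eq:mom} holds for any predictable symmetric preconditioners with spectrum in a fixed compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
The matrix $Q_t$ is a convex combination of $Q_{t_1-1}$ and the matrices $\oW(x_j)$, plus $\sum_jw_{t,j}\tW(x_j,\zeta_j)$. By Lemma~\ref{l:block}(iv), the last sum is $\prec\sqrt{s\rho_{t_0}}$. This proves \eqref{eq:Qcrude}. It also shows that $\varphi$ is replaced only on a rare event.

Put $G_t=F(x_t)-F(0)$, which is comparable to both $\|x_t\|^2$ and $\|\nabla F(x_t)\|^2$. Write $\xi_t=\xi(x_t,\zeta_t)$ and $Y_t=-\nabla F(x_t)^\top P_t\xi_t$. The descent inequality gives
\begin{equation}\label{eq:descent}
G_{t+1}\le(1-c\eta_t)G_t+\eta_tY_t+C\eta_t^2\|\xi_t\|^2 .
\end{equation}
Here $\E_tY_t=0$ and $\|Y_t\|_q^2\le C_q\|G_t\|_q$. By (T1), the first two terms together have $L^q$ norm at most $(1-c\eta_t)\|G_t\|_q+C_q\eta_t^2$. Therefore
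\[
\|G_{t+1}\|_q\le(1-c\eta_t)\|G_t\|_q+C_q\eta_t^2d .
\]
Since $\eta_t-\eta_{t+1}=o(\eta_t^2)$, induction gives \eqref{eq:mom}.

Now iterate \eqref{eq:descent} pathwise. The weights $\eta_j\prod_{i=j+1}^{t-1}(1-c\eta_i)$ are at most $\eta_{t_0}$ and have bounded sum. It follows that $G_t\le G_{t_1}+O_\prec(\sqrt{\eta_{t_0}}+\eta_{t_0}d)$. Outside a rare event we thus have $G_t\le K^3/2+1$, and hence $\|x_t\|\le2K^2$, for all $t\le n+1$.
\end{proof}

Apply the lemma with $t_1=t_0$ and $t\ge m_0-1$. In \eqref{eq:Qcrude}, the initial matrix and the indices $j<2t_0$ have total weight at most $(2t_0/t)^{\rho_0}$, because $\rho_i\ge\rho_0/i$. For $j\ge2t_0$, bound \eqref{eq:mom} gives $x_j\prec n^{-c}$. Hence
\begin{equation}\label{eq:burn}
\|x_t\|_q\le C_q\sqrt\theta,\qquad Q_t-W_*\prec n^{-c}\qquad(m_0-1\le t\le n).
\end{equation}
In particular, with probability tending to one, the original recursion satisfies
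\begin{equation}\label{eq:state}
\|x_{m_0}\|\le\sqrt\theta\log n,\qquad\|Q_{m_0-1}-W_*\|\le n^{-c}.
\end{equation}

\emph{Until the end of Section~\ref{s:main}, we condition on $\F_{m_0-1}$ and assume \eqref{eq:state}.} All estimates are uniform over such states. By Lemma~\ref{l:stab} with $t_1=m_0$, we may use the modified recursion from $m_0$ onward. The matrices $\bar Q_t$ and $\bar P_t$ are now deterministic. Each $\bar Q_t$ is a convex combination of $Q_{m_0-1}$ and expected values of $\oW$, so \eqref{eq:mom} also applies to $y_t$. Consequently
\begin{equation}\label{eq:basic}
x_t,\,y_t\prec\sqrt\theta,\qquad Q_t-W_*,\ \bar Q_t-W_*,\ P_t-P,\ \bar P_t-P\prec n^{-c}.
\end{equation}

Introduce the equivalent norm $|x|^2=x^\top P^{-1}x$. If $K^{-1}I\preceq\hat H\preceq KI$, then $x^\top P^{-1}\bar P_t\hat Hx\ge c\|x\|^2$ by \eqref{eq:basic}. Thus
\begin{equation}\label{eq:contr}
|(I-\eta_t\bar P_t\hat H)x|\le(1-c\eta)|x| .
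\end{equation}
Likewise, $\Pi_{j,t}=\prod_{i=j}^{t-1}(I-\eta_iPH)$ has norm at most $C\omega^{t-j}$. Taking means in \eqref{eq:ref} gives
\[
\E y_{t+1}=(I-\eta_t\bar P_tH)\E y_t+O(\eta L_R\E\|y_t\|^2).
\]
With \eqref{eq:mom} and \eqref{eq:contr}, this yields
\begin{equation}\label{eq:mean}
\|\E y_t\|\le CL_R\theta+C\omega^{t-m_0}.
\end{equation}
The bound on $\tau_n$ in Theorem~\ref{thm:main} follows.

\subsection{The Reference Run}

For a real function $\psi$, put $[\psi]_k=\max_{1\le j\le k}\sup_x\|D^j\psi(x)\|$. Define
\[
\T_t^A\psi(x)=\E\,\psi\bigl(x-\eta_tAg(x,\zeta)\bigr),\qquad
\T_t=\T_t^{\bar P_t},\qquad\T_{j,t}=\T_j\cdots\T_{t-1}.
\]

\begin{lemma}[Derivative Decay]\label{l:semi}
For $k\le5$ we have $[\T_{j,t}\psi]_k\le C\omega^{t-j}[\psi]_k$. Moreover,
\[
\|\nabla\T_{j,t}\psi(0)-\Pi_{j,t}^\top\nabla\psi(0)\|\le Cn^{-c}\omega^{t-j}[\psi]_3 .
\]
\end{lemma}

\begin{proof}
Let $|\psi|_k$ be the supremum of $D^k\psi$ over all points and all directions of $|\cdot|$-norm one. Put $x'=x-\eta_t\bar P_tg(x,\zeta)$. The vector $x'$ and its directional derivatives differ from their means by $O(\eta\sqrt d)$ in each $L^q$. The derivatives of order two or more have mean $O(\eta)$.

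By the chain rule, $D^k\T_t\psi(x)[u_1,\dots,u_k]$ is a sum over partitions of $\{1,\dots,k\}$. A partition with $j$ parts contributes $\E D^j\psi(x')[a_1,\dots,a_j]$, where each $a_i$ is the derivative of $x'$ along the directions in one part.

For $|u|=1$, inequalities (T1) and \eqref{eq:contr} give
\[
\bigl\||Dx'[u]|\bigr\|_5^2\le(1-c\eta)^2+C\eta\theta\le1-c\eta .
\]
So the partition into singletons contributes at most $(1-c\eta)|\psi|_k$.

For any other partition, $j<k$ and at least one $a_i$ is a higher derivative. Replacing the point $x'$ by its mean costs $C\eta\theta|\psi|_{j+1}$. Then split each $a_i$ into its mean and its centered part. The product of the means contributes $O(\eta)|\psi|_j$. Terms with exactly one centered factor have expectation zero. The remaining terms contribute $O(\eta\theta)|\psi|_j$. Since $\theta\to0$, we obtain
\[
|\T_t\psi|_k\le(1-c\eta)|\psi|_k+C\eta\sum_{1\le j<k}|\psi|_j .
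\]
For a small constant $c_1$, the seminorm $\sum_{j\le k}c_1^j|\psi|_j$ therefore contracts by the factor $1-c\eta/2$. This is the first claim.

At $x=0$, the vector $x'$ is centered. Taylor's formula gives
\begin{align*}
\nabla\T_t\psi(0)&=\E\bigl[(I-\eta_t\bar P_tDg(0,\zeta))^\top\nabla\psi(x')\bigr]\\
&=(I-\eta_tH\bar P_t)\nabla\psi(0)+O(\eta\theta[\psi]_3).
\end{align*}
Replace $\bar P_t$ by $P$ at a cost $O(\eta n^{-c}[\psi]_3)$, and iterate using the first claim. The total error is at most $Cn^{-c}\eta(t-j)\omega^{t-j}[\psi]_3$. Decreasing the constant in $\omega$ absorbs the factor $\eta(t-j)$.
\end{proof}

We shall use the following one-step expansion several times. Let $[\psi]_2\le1$, $\|A\|\le C$ and $x'=x-\eta_tAg(x,\zeta_t)$. Then
\begin{equation}\label{eq:step}
\bigl\|\psi(x')-\E\psi(x')+\eta_t\nabla\psi(0)^\top P\eps_t\bigr\|_q\le C_q\eta\,(\|x\|+\|A-P\|+\theta).
\end{equation}
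To see this, expand $\psi$ about $\E x'$. The remainder is $O(\eta^2d)$ in $L^q$, and the linear term is $-\eta_t\nabla\psi(\E x')^\top A\xi(x,\zeta_t)$. Now use $\|\E x'\|\le C\|x\|$ and the fact that $\xi(x,\zeta_t)-\eps_t$ has size $\|x\|$.

Define the linear process
\[
z_t=-\sum_{j=m_0}^{t-1}\eta_j\Pi_{j+1,t}P\eps_j .
\]
By (T1), both $z_t$ and the block matrix $\cL z_t$ have size $\sqrt\eta$.

\begin{lemma}[Fluctuations]\label{l:fluct}
Let $\phi$ take values in block matrices, with $[u^\top\phi u']_3\le C$ for unit $u,u'$. Let $a_t\ge0$ be deterministic, with $\sum a_t\le1$ and $a_t\le Ch$. Then
\begin{align*}
\sum_ta_t\{\phi(y_t)-\E\phi(y_t)\}&\prec\sqrt{s(h\wedge\eta)},\\
\sum_ta_t\{\phi(y_t)-\E\phi(y_t)-D\phi(0)z_t\}&\prec n^{-c}\sqrt{s(h\wedge\eta)}.
\end{align*}
For real $\phi$ with $[\phi]_3\le C$, the same bounds hold with $s=1$.
\end{lemma}

\begin{proof}
Write $\phi(y_t)-\E\phi(y_t)=\sum_{j<t}X_{j,t}$, where $X_{j,t}=\T_{j+1,t}\phi(y_{j+1})-\T_{j,t}\phi(y_j)$ is a martingale difference in $j$. By \eqref{eq:step} and Lemma~\ref{l:semi}, its conditional size is $\eta\omega^{t-j}(1+\|y_j\|)$. The same two results show that
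\[
X_{j,t}+\eta_jD\phi(0)\Pi_{j+1,t}P\eps_j
\]
has conditional size $\eta\omega^{t-j}(\|y_j\|+n^{-c})$. Sum over $t$ first. The numbers $\tilde a_j=\eta\sum_{t>j}a_t\omega^{t-j}$ satisfy $\sum_j\tilde a_j\le C$ and $\tilde a_j\le C(h\wedge\eta)$. Both bounds follow from Lemma~\ref{l:block}(iv) and \eqref{eq:basic}.
\end{proof}

\subsection{Coupling the Two Runs}

Let $B_t=Q_{t-1}-\bar Q_{t-1}$, which is predictable, and let $\tW_t=\tW(x_t,\zeta_t)$. Then
\begin{equation}\label{eq:B}
B_t=\sum_{j=m_0}^{t-1}w_{t-1,j}\bigl\{\tW_j+\oW(x_j)-\E\oW(y_j)\bigr\}.
\end{equation}

\begin{lemma}[Coupling]\label{l:couple}
We have $B_t\prec\sqrt{s\rho}$ and $x_t-y_t\prec\sqrt{s\rho\theta}$.
\end{lemma}

\begin{proof}
Suppose that $B_t\prec h$ for all $t$, for some $h\ge\sqrt{s\rho}$. By \eqref{eq:basic}, this is true for $h=1$. Assumption~\ref{a:phi} then gives $P_t-\bar P_t\prec h$. Let $\hat H_t$ be the mean of $\nabla^2F$ on the segment from $y_t$ to $x_t$. Subtracting the recursions gives
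\begin{align*}
x_{t+1}-y_{t+1}={}&(I-\eta_t\bar P_t\hat H_t)(x_t-y_t)-\eta_t(P_t-\bar P_t)\nabla F(x_t)\\
&-\eta_t\bar P_t\{\xi(x_t,\zeta_t)-\xi(y_t,\zeta_t)\}-\eta_t(P_t-\bar P_t)\xi(x_t,\zeta_t).
\end{align*}
The first line is predictable and the second is conditionally centered. Let $J_t$ be the $L^q$ norm of $|x_t-y_t|$. By (T1) and \eqref{eq:contr}, with $C$ depending also on $q$ and $\iota$,
\begin{align*}
J_{t+1}^2&\le\bigl\{(1-c\eta)J_t+C\eta n^\iota h\sqrt\theta\bigr\}^2+C\eta\theta(J_t^2+n^{2\iota}h^2)\\
&\le(1-c\eta/2)J_t^2+C\eta n^{2\iota}h^2\theta .
\end{align*}
Since $J_{m_0}=0$, it follows that $x_t-y_t\prec h\sqrt\theta$.

In \eqref{eq:B}, add and subtract $\oW(y_j)$. The sum involving $\tW_j$ is $\prec\sqrt{s\rho}$ by Lemma~\ref{l:block}(iv). So is the sum involving $\oW(y_j)-\E\oW(y_j)$, by Lemma~\ref{l:fluct}. As $\oW$ is Lipschitz, we get $B_t\prec\sqrt{s\rho}+h\sqrt\theta$. Because $\theta=O(n^{-c})$, a fixed number of repetitions proves the lemma.
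\end{proof}

The increment of $B_t$ is
\[
B_{t+1}-B_t=\rho_t(\tW_t+Y_t),\qquad Y_t=\oW(x_t)-\E\oW(y_t)-B_t .
\]
Lemma~\ref{l:couple}, Lemma~\ref{l:fluct} at a single time, and $\rho/\eta=O(n^{-c})$ give
\begin{equation}\label{eq:Y}
Y_t\prec\sqrt{s\eta},\qquad Y_t-\cL z_t\prec n^{-c}\sqrt{s\eta}.
\end{equation}
Applied to the coordinate functions, Lemma~\ref{l:fluct} also gives $y_t-\E y_t-z_t\prec n^{-c}\sqrt\theta$. Combine this with \eqref{eq:mean}, Lemma~\ref{l:couple} and $x_{t+1}-x_t\prec\eta\sqrt d$. The result is
\begin{equation}\label{eq:xz}
x_{t+1}-z_t\prec n^{-c}\sqrt\theta\qquad(m_0+\ell\le t\le n).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:main}

Sums over $t$ run over $m_0\le t\le n$. We call a random variable \emph{negligible} if its $L^1$ norm is $O(n^{-c}(n^{-1/2}+\bb))$. Note that $s\rho\le\bb$ and $(\rho/\eta)\sqrt{s\eta}\sqrt\theta=\bb$.

\medskip\noindent\emph{Step 1: correctors.}
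For a deterministic family $\phi=(\phi_t)$ of real functions, define
\[
(\mathcal C\phi)_t=\sum_{j=t}^n\{\T_{t,j}\phi_j-\E\phi_j(y_j)\},\qquad(\mathcal C\phi)_{n+1}=0 .
\]
The functions $U=\mathcal C\phi$ satisfy
\begin{equation}\label{eq:poisson}
U_t-\T_tU_{t+1}=\phi_t-\E\phi_t(y_t),\qquad\E U_t(y_t)=0 .
\end{equation}
In particular $U_{m_0}(x_{m_0})=0$. By Lemma~\ref{l:semi}, $[U_t]_k\le C\eta^{-1}\max_j[\phi_j]_k$ for $k\le5$.

Suppose that $\max_j[\phi_j]_3\le C$, and that $\nabla\phi_j(0)=w+O(n^{-c})$ for $t<j\le t+\ell\le n$. Then
\begin{equation}\label{eq:grad}
\eta_t\nabla U_{t+1}(0)=(HP)^{-1}w+O(n^{-c}).
\end{equation}
This follows from Lemma~\ref{l:semi}, the relation $\eta_j/\eta_t=1+O(\ell/n)$, and the telescoping identity $\sum_{j=t+1}^{t+\ell}\eta_jPH\Pi_{t+1,j}=I-\Pi_{t+1,t+\ell+1}$.

In Steps 2--5, $\phi$ is any family with $[\phi_t]_5\le1$ for all $t$, and the bounds are uniform over these families. We study
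\[
A(\phi)=\frac1n\sum_t\{\phi_t(x_t)-\E\phi_t(y_t)\}.
\]

\medskip\noindent\emph{Step 2: the first corrector.}
With $U=\mathcal C\phi$, summing \eqref{eq:poisson} along $(x_t)$ gives
\begin{equation}\label{eq:id1}
nA(\phi)=\sum_t\{U_{t+1}(x_{t+1})-\T_t^{P_t}U_{t+1}(x_t)\}+\sum_t(\T_t^{P_t}-\T_t)U_{t+1}(x_t).
\end{equation}
By \eqref{eq:step} and \eqref{eq:basic}, each term of the first sum equals $-\eta_t\nabla U_{t+1}(0)^\top P\eps_t$ plus a martingale difference that is $\prec n^{-c}$.

For the second sum, let $[\psi]_2\le1$ and $\|x\|\le2$. At a bounded matrix $A$, the derivative of $A\mapsto\T_t^A\psi(x)$ in the direction $A'$ is
\[
-\eta_t\E\bigl[\nabla\psi(x-\eta_tAg)^\top A'g\bigr],\qquad g=g(x,\zeta).
\]
Replacing the argument of $\nabla\psi$ by $x$ costs $O(\eta\theta\|A'\|)$. Hence
\begin{equation}\label{eq:dA}
\|D_A\T_t^A\psi(x)\|\le C\eta(\|x\|+\theta),\qquad\|D_A^2\T_t^A\psi(x)\|\le C\eta\theta .
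\end{equation}
For larger $x$ these derivatives grow at most quadratically in $\|x\|$, and the event $\|x_t\|>1$ is rare.

Let $\cD_t=D\varphi(\bar Q_{t-1})$. For a block matrix $B$, define
\[
\Psi_t(x;B)=-\eta_t\,\chi(\|x\|^2)\,\E\bigl[\nabla U_{t+1}(x-\eta_t\bar P_tg)^\top\cD_t[B]\,g\bigr].
\]
This is linear in $B$. By Lemma~\ref{l:couple}, $P_t-\bar P_t=\cD_t[B_t]+O_\prec(s\rho)$. So \eqref{eq:dA} gives
\begin{equation}\label{eq:lin}
(\T_t^{P_t}-\T_t)U_{t+1}(x_t)=\Psi_t(x_t;B_t)+O_\prec(s\rho\sqrt\theta),
\end{equation}
and the error is negligible.

We claim that, together with its first three derivatives in $x$,
\begin{equation}\label{eq:Psi}
\Psi_t(x;B)=-\eta_t\chi(\|x\|^2)\nabla U_{t+1}(x)^\top\cD_t[B]\nabla F(x)+O(\theta\|B\|).
\end{equation}
Indeed, put $x'=x-\eta_t\bar P_tg$. A derivative of order at most three of the expectation is a sum of terms
\[
\E\,D^jU_{t+1}(x')[a_1,\dots,a_{j-1},\cD_t[B]\,g'],\qquad j\le4 .
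\]
Here the $a_i$ are directional derivatives of $x'$, and $g'$ is $g$ or a directional derivative of $g$. On $\|x\|\le2$, the map $x\mapsto x'$ and its derivatives differ from those of the identity map by $O(\eta\sqrt d)$ in $L^q$. Also $\|g'\|_q\le C_q\sqrt d$ and $[\eta_tU_{t+1}]_5\le C$. After multiplication by $\eta_t$, replacing that map by the identity therefore costs $O(\theta\|B\|)$. This proves \eqref{eq:Psi}. In particular,
\begin{equation}\label{eq:Psib}
[\Psi_t(\cdot;B)]_3\le C\|B\|,\qquad|\Psi_t(x;B)|\le C\|B\|(\|x\|+\theta).
\end{equation}

\medskip\noindent\emph{Step 3: the second corrector.}
For each fixed $B$, put $V(\cdot;B)=\mathcal C\Psi(\cdot;B)$ and $\overline\Psi_t(B)=\E\Psi_t(y_t;B)$. Both are linear in $B$, and $[V_t(\cdot;B)]_3\le C\|B\|/\eta$. Summing \eqref{eq:poisson} along $(x_t,B_t)$ gives
\begin{equation}\label{eq:id2}
\begin{aligned}
\sum_t\Psi_t(x_t;B_t)={}&\sum_t\overline\Psi_t(B_t)+\sum_t\{V_{t+1}(x_{t+1};B_t)-\T_tV_{t+1}(x_t;B_t)\}\\
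&+\sum_t\rho_tV_{t+1}(x_{t+1};Y_t+\tW_t).
\end{aligned}
\end{equation}
Recall that $B_t$ is predictable. By \eqref{eq:step} and \eqref{eq:dA}, each term of the middle sum is a martingale difference that is $\prec\sqrt{s\rho}$, plus a predictable term that is $\prec s\rho\sqrt\theta$. The middle sum divided by $n$ is therefore negligible.

\medskip\noindent\emph{Step 4: the covariation term.}
Define a deterministic linear map by $\Lambda_tB=\eta_t\nabla V_{t+1}(0;B)$. It has norm at most $C$. Taylor's formula and $\E V_{t+1}(y_{t+1};B)=0$ give
\begin{equation}\label{eq:V}
|\eta_tV_{t+1}(x;B)-(\Lambda_tB)^\top x|\le C\|B\|\bigl(\|x\|^2+\|\E y_{t+1}\|+\E\|y_{t+1}\|^2\bigr).
\end{equation}
For $t\ge m_0+\ell$, combine this with \eqref{eq:mean}, \eqref{eq:Y} and \eqref{eq:xz} to get
\[
\rho_tV_{t+1}(x_{t+1};Y_t)=\frac{\rho_t}{\eta_t}(\Lambda_t\cL z_t)^\top z_t+O_\prec(n^{-c}\bb).
\]
For the first $\ell$ indices the same relation holds with error $O_\prec(\bb)$. Their contribution is negligible after division by $n$.

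For the part involving $\tW_t$, expand about $x_t$:
\[
\rho_tV_{t+1}(x_{t+1};\tW_t)=\rho_tV_{t+1}(x_t;\tW_t)-\rho_t(\Lambda_t'\tW_t)^\top P_tg(x_t,\zeta_t)+O_\prec(\rho s\theta).
\]
Here $\Lambda_t'B=\eta_t\nabla V_{t+1}(x_t;B)$, and the remainder bound uses $\tW_t\prec s$. The remainder is negligible.

By \eqref{eq:V}, the predictable functional $V_{t+1}(x_t;\cdot)$ has norm $\prec\sqrt\theta/\eta$. Lemma~\ref{l:block}(ii) then shows that the first term is a martingale difference that is $\prec(\rho/\eta)\sqrt\theta$. Its average is negligible.

In the second term, $\Lambda_t'$ is predictable and $\|\Lambda_t'-\Lambda_t\|\le C\|x_t\|$. Also $\tW_t-\tW(0,\zeta_t)$ has conditional size $\|x_t\|$. Lemma~\ref{l:block}(iii), applied conditionally, gives
\[
\E_t\|\Lambda_t'\tW_t-\Lambda_t\tW(0,\zeta_t)\|^2\le Cs\|x_t\|^2,\qquad\E\|\Lambda_t\tW(0,\zeta_t)\|^2\le Cs .
\]
Moreover $P_tg(x_t,\zeta_t)-P\eps_t\prec n^{-c}\sqrt d$. By Cauchy--Schwarz, the second term differs from $-\rho_t(\Lambda_t\tW(0,\zeta_t))^\top P\eps_t$ by a negligible amount.

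For a deterministic linear map $\Lambda$, put
\[
I_t(\Lambda)=\eta_t^{-1}(\Lambda\cL z_t)^\top z_t-(\Lambda\tW(0,\zeta_t))^\top P\eps_t .
\]
Lemma~\ref{l:block}(iii) and Cauchy--Schwarz give
\begin{equation}\label{eq:I}
\E|I_t(\Lambda)|\le C\|\Lambda\|\sqrt{sd}.
\end{equation}
Combining \eqref{eq:id1}, \eqref{eq:lin} and \eqref{eq:id2} with these estimates, we have, up to a negligible term,
\begin{equation}\label{eq:exp}
A(\phi)=\frac1n\sum_t\bigl\{-\eta_t\nabla U_{t+1}(0)^\top P\eps_t+\rho_tI_t(\Lambda_t)+\overline\Psi_t(B_t)\bigr\}.
\end{equation}

\medskip\noindent\emph{Step 5: the last term of \eqref{eq:exp} is negligible.}
Let $M$ be the supremum of $\E|A(\phi)|$ over all families with $[\phi_t]_5\le1$. It is finite by \eqref{eq:basic}. Put $L_j=\sum_{t>j}w_{t-1,j}\overline\Psi_t$. We have $\sum_{t>j}w_{t-1,j}\le\rho_j/\rho_n\le C$, so \eqref{eq:Psib} gives $\|L_j\|\le Cn^{-c}$. By \eqref{eq:B},
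\[
\frac1n\sum_t\overline\Psi_t(B_t)=\frac1n\sum_jL_j(\tW_j)+A\bigl((L_j\circ\oW)_j\bigr).
\]
The first term on the right is $\prec n^{-1/2-c}$, by Lemma~\ref{l:block}(ii) and (T1). The second has $L^1$ norm at most $Cn^{-c}M$, because $[L_j\circ\oW]_5\le Cn^{-c}$.

Take $L^1$ norms in \eqref{eq:exp}, use \eqref{eq:I}, and take the supremum over $\phi$. This gives
\[
M\le C(n^{-1/2}+\bb)+Cn^{-c}M .
\]
Hence $M\le C(n^{-1/2}+\bb)$, and the term in question is negligible.

\medskip\noindent\emph{Step 6: identification.}
Take $\phi_t(x)=v^\top x\,\mathbf 1\{t>m\}$. Then $(n/N)A(\phi)=v^\top(\overline x_n-\tau_n)$. Put
\[
u=(HP)^{-1}v,\qquad\Lambda B=-P^{-1}\cD[B]u .
\]
Apply \eqref{eq:grad} to $\phi$, then \eqref{eq:Psi} with $\|\cD_t-\cD\|=O(n^{-c})$, and then \eqref{eq:grad} to $\Psi$. Except for $O(\ell)$ indices near $m$ and $n$, we obtain in turn
\begin{align*}
\eta_t\nabla U_{t+1}(0)&=u\,\mathbf 1\{t>m\}+O(n^{-c}),\\
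\nabla\Psi_t(0;B)&=-H\cD[B]u\,\mathbf 1\{t>m\}+O(n^{-c}\|B\|),\\
\Lambda_t&=\Lambda\,\mathbf 1\{t>m\}+O(n^{-c}).
\end{align*}
At the exceptional indices, $\eta_t\nabla U_{t+1}(0)$ and $\Lambda_t$ are bounded.

Since $u^\top P=v^\top H^{-1}$, the first term of \eqref{eq:exp}, multiplied by $n/N$, equals $v^\top\Xi_n+O_\prec(n^{-1/2-c})$. Identity \eqref{eq:id1} also holds along the reference run, and there its second sum vanishes. This proves \eqref{eq:mainy}. By \eqref{eq:I} and Step~5, up to a negligible term,
\begin{equation}\label{eq:last}
v^\top(\overline x_n-\tau_n)=v^\top\Xi_n+\frac1N\sum_{t>m}\rho_tI_t(\Lambda).
\end{equation}

Let $\Gamma=\Lambda\cL$, which is a $d\times d$ matrix. Apply Lemma~\ref{l:block}(iii) to the image under $\cL$ of a standard Gaussian vector. This gives $\|\Gamma\|_F\le C\sqrt s$, so $\Gamma$ has nuclear norm at most $C\sqrt{sd}$. Definition \eqref{eq:b} reads
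\[
v^\top b=\operatorname{tr}(\Gamma\Sigma)-\E\bigl[(\Lambda\tW(0,\zeta_t))^\top P\eps_t\bigr].
\]
Both terms are $O(\sqrt{sd})$, uniformly in $v$. This proves the bound on $b$.

The variables $(\Lambda\tW(0,\zeta_t))^\top P\eps_t$ are independent. By H\"older's inequality, their $L^{3/2}$ norms are $O(\sqrt{sd})$. For independent centered real variables, the Marcinkiewicz--Zygmund inequality gives $\E|\sum X_t|^{3/2}\le C\sum\E|X_t|^{3/2}$. So these variables may be replaced in \eqref{eq:last} by their means, at an $L^1$ cost $O(n^{-1/3}\bb)$.

It remains to treat $z_t^\top\Gamma z_t$. The covariance $\Sigma_t$ of $z_t$ satisfies
\[
\Sigma_{t+1}=(I-\eta_tPH)\Sigma_t(I-\eta_tHP)+\eta_t^2PSP .
\]
Hence $\Sigma_t-\eta_t\Sigma$ obeys the same recursion with forcing term $(\eta_t-\eta_{t+1})\Sigma+\eta_t^3PH\Sigma HP=O(\eta/n)$. Thus $\|\Sigma_t-\eta_t\Sigma\|\le C/n$ for $t>m$, and
\[
\eta_t^{-1}\E z_t^\top\Gamma z_t=\operatorname{tr}(\Gamma\Sigma)+O(n^{\alpha-1}\sqrt{sd}).
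\]
Write $z_t=\sum_jX_j$, where the $X_j$ are independent and centered, of size $\eta\omega^{t-j}$. Then $\|\Gamma X_j\|_4\le C\eta\omega^{t-j}\|\Gamma\|_F$. Separating diagonal and off-diagonal terms gives
\[
\operatorname{Var}(z_t^\top\Gamma z_t)\le\sum_j\|X_j\|_4^2\|\Gamma X_j\|_4^2+2\|\Gamma\|_F^2\|\Sigma_t\|^2\le C(\eta^3sd+\eta^2s)\le C\eta^2s .
\]
Replacing these quadratic forms by their means in \eqref{eq:last} therefore costs $O(\rho\sqrt s)$. If $d\ge n^{\beta-1/2}$, this is $O(\bb/\sqrt d)$. Otherwise it is $O(n^{-1/2-(\beta-1/2)/2})$. In both cases it is negligible.

The last term of \eqref{eq:last} is thus $\overline\rho_nv^\top b$ plus a negligible term. All estimates were uniform on the event \eqref{eq:state}, whose probability tends to one. Markov's inequality and Lemma~\ref{l:stab} now give \eqref{eq:mainx} for the original recursion. \qed

\subsection{Proofs of Corollary~\ref{cor:thr} and the Results of Section~\ref{sec:constr}}\label{s:cor}

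In this subsection, $g$ and $W$ are the original functions.

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
The variables $v^\top H^{-1}\eps_t$ are i.i.d.\ and centered, with variance $\sigma_n^2$ and bounded third absolute moments. Lyapunov's theorem gives $\sqrt N\,v^\top\Xi_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. Put $r_n=(n\rho_n^2sd)^{1/2}$. By \eqref{eq:mainx},
\[
Z_n=\frac{\sqrt N\,v^\top\Xi_n}{\sigma_n}+\frac{\sqrt N\,\overline\rho_nv^\top b}{\sigma_n}+o_P(1+r_n).
\]
The middle term is deterministic and $O(r_n)$. This proves (i) and (ii).

Under the hypothesis of (iii), the middle term has absolute value at least $cr_n$. If $r_n\to\infty$, it dominates the other two terms. If $r_n\not\to0$, pass to a subsequence along which $r_n$ and the middle term have nonzero, possibly infinite, limits. Along it, $Z_n$ either diverges or has a normal limit with nonzero mean. The final assertion follows from the bound on $\tau_n$.
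\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prim}]
For any matrix $X$ and unit vectors $u,u'$,
\[
u^\top\cB(X)u'=\sum_Iu_I^\top Xu_I',\qquad\sum_I\|u_I\|\|u_I'\|\le1 .
\]
So $\cB$ preserves directional moment bounds. Such bounds hold for $\nabla^2f$ and its derivatives by hypothesis. They hold for $gg^\top$ and its derivatives by the product rule and H\"older's inequality. The lower bound on $\oW$ comes from $\epsilon I$ or from $\cB(\nabla^2F)\succeq K^{-1}I$, after enlarging $K$ if necessary. Finally,
\[
Q^{-\gamma}=\frac1{2\pi i}\oint z^{-\gamma}(zI-Q)^{-1}\,dz
\]
on a contour around $[k^{-1},k]$ in the right half-plane. Differentiating the resolvent gives bounds that do not depend on $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Here $H=I$, $S=\mu_2I$ and $\eps=-ae$. Also $W_*=wI$, where $w=\mu_2+\epsilon$ for the gradient input and $w=1+\epsilon$ for the Hessian input. Hence $P=w^{-\gamma}I$, $\cD[X]=-(\gamma/w)PX$ and $\Sigma=\mu_2P/2$. Formula \eqref{eq:b} becomes
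\[
b=-\frac\gamma w\bigl\{\E[W\eps]-P^{-1}\E[(\cL Z)Z]\bigr\}.
\]
For the Hessian input, $\E[W\eps]=-\mu_1h$ and $\cL=0$. For the gradient input, $\E[W\eps]=-\mu_3h$ and $\cL z=-2\mu_1\E[\cB(aa^\top)\,a^\top z]$. In that case $\E[(\cL Z)Z]=-\mu_1\mu_2Ph$. This gives both formulas.

For the design, let $\varsigma$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Its first three moments are $0$, $1$ and $3/2$. Let the blocks of $a$ be independent copies of $\varsigma(1,r_2,\dots,r_s)$, where the $r_i$ are independent uniform signs, independent of $\varsigma$. Then $\E a=0$ and $\E aa^\top=I$.

To bound the moments of $u^\top a$, apply Hoeffding's inequality to the first coordinates of the blocks. Apply it again to the remaining coordinates, conditionally on the copies of $\varsigma$. Finally, each block of $h$ equals $\E[\|a_I\|^2a_I]=(3s/2,0,\dots,0)$. There are $d/s$ blocks, so $\|h\|=\frac32\sqrt{sd}$.
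\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For (i), use the design of Proposition~\ref{prop:lin} and $v=h/\|h\|$. Choose $\mu_1=0$ and $\mu_3\ne0$ for the gradient input, and $\mu_1\ne0$ for the Hessian input. Then $F$ is quadratic, $\sigma_n^2=\mu_2$ and $|v^\top b|\asymp\sqrt{sd}$. Apply Corollary~\ref{cor:thr}.

For (ii), we have $v^\top h=\E\|a\|^2=d$ and $N\overline\rho_n\to\rho_0\log(1/\lambda)$. Apply Corollary~\ref{cor:thr}(ii) and Proposition~\ref{prop:lin} with $\gamma=1/2$.

For (iii), $s=1$, so $n\rho_n^2sd=O(n^{1-2\beta+\delta})$. If $\beta\ge(1+\alpha)/2$, this tends to zero for every $\delta<\alpha$. Otherwise choose $\delta\in(2\beta-1,\alpha)$ and $d=\lfloor n^\delta\rfloor$, and use (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}\label{s:delay}

We use the modified recursion from $t_0$, without conditioning. Lemma~\ref{l:stab} allows delays, so \eqref{eq:burn} holds. Thus $x_t\prec\sqrt\theta$ and $P_t-P\prec n^{-c}$ for $t>m-\ell$. Write $\xi_j=\xi(x_j,\zeta_j)$ and
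\[
\Phi_{j,t}=(I-\eta_{t-1}P_{t-1}H)\cdots(I-\eta_jP_jH).
\]
Each factor contracts the norm $(x^\top Hx)^{1/2}$ by $1-c\eta$, so $\|\Phi_{j,t}\|\le C\omega^{t-j}$. Because $F$ is quadratic,
\[
x_t=\Phi_{t-\ell,t}x_{t-\ell}-\sum_{j=t-\ell}^{t-1}\eta_j\Phi_{j+1,t}P_j\xi_j\qquad(m<t\le n).
\]
The first term is $\prec n^{-k}$ for every $k$. Summing over $t$ gives
\[
\sum_{t=m+1}^nv^\top x_t=-\sum_{j=m+1-\ell}^{n}c_j^\top\xi_j+O_\prec(1),\qquad
c_j^\top=\eta_j\sum_{\substack{j<t\le j+\ell\\ m<t\le n}}v^\top\Phi_{j+1,t}P_j .
\]
The vectors $c_j$ are bounded. Each involves only preconditioners $P_i$ with $j\le i<j+\ell$, and for these $k(i)\le i-\ell\le j-1$. Hence $c_j$ is predictable.

For $m<j\le n-\ell$, use the identity
\[
\sum_{t=j+1}^{j+\ell}\eta_tP_tH\Phi_{j+1,t}=I-\Phi_{j+1,j+\ell+1}.
\]
It shows that $\eta_j\sum_t\Phi_{j+1,t}=(PH)^{-1}+O_\prec(n^{-c})$. Therefore $c_j=H^{-1}v+O_\prec(n^{-c})$. Since $\xi_j-\eps_j$ has conditional size $\|x_j\|$, the martingale differences $c_j^\top\xi_j-v^\top H^{-1}\eps_j$ are $\prec n^{-c}$ for these $j$. The other $2\ell$ indices contribute $O_\prec(\sqrt\ell)$. By (T1),
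\[
v^\top\overline x_n=v^\top\Xi_n+O_\prec(n^{-1/2-c}).
\]
Lemma~\ref{l:stab} transfers this to the original recursion, and Lyapunov's theorem gives the CLT. \qed

\end{document}
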